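# Exact Limits of Low-Degree Hadamard Matrices for Noisy Single and Multi Terminal Analog Compression

Claude

*Autonomous unpublished manuscript*

***Abstract*—An i.i.d. real signal of length $N=2^n$ is measured in Gaussian noise by the $\lfloor\rho N\rfloor$ rows of lowest degree of the Hadamard matrix. This matrix, a real counterpart of the Reed–Muller code, is deterministic and does not depend on the source. For every source of finite variance, every rate $\rho\in(0,1)$ and every signal-to-noise ratio $s$, we prove that the mutual information per sample converges to $\min_\theta\{i(\theta s)+\frac12D(\rho\|\theta)\}$. Here $i$ is the mutual information of the scalar Gaussian channel and $D$ is the binary divergence. This is the replica prediction for a uniformly random projection. If the source has a finite moment of order above two, we also obtain the limiting mean square error wherever the minimizer is unique. Under this moment condition, as first $N$ and then $s$ tend to infinity, the error vanishes at rates above the lower Rényi information dimension (RID) and does not vanish below it. For a mixture of RID $d<\rho$, the noise sensitivity tends to $d(1-d)/(\rho-d)$. No matrix with orthonormal rows does better when the continuous part has finite Fisher information. With random sign flips known to the decoder, the formula extends to any number of correlated terminals. The decoder throughout is the conditional mean, and no efficient algorithm is claimed.**

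***Index Terms*—Rényi information dimension, Partial Hadamard matrices, Reed–Muller codes, Noise sensitivity, Replica formula, Distributed analog compression.**

## I. Introduction

### A. Analog compression with deterministic matrices

In analog to analog (A2A) compression, a random vector in $\mathbb R^N$ is to be recovered from $\rho N$ linear measurements. For i.i.d. discrete-continuous mixtures, Wu and Verdú [2], [3] identified the smallest possible rate $\rho$ as the Rényi information dimension (RID). They also showed that Gaussian matrices are stable under noise above this rate. Donoho, Javanmard and Montanari [4] reached the RID with spatially coupled random matrices and message passing.

Haghighatshoar and Abbe [1], continuing [5], proposed to replace random matrices by deterministic sets of Hadamard rows. They proved that the RID of a mixture polarizes under the Hadamard transform, and they derived information preserving matrices for one or several terminals. Their criterion concerns noiseless measurements at infinite resolution, and they asked whether it leads to actual recovery. Recovery from noiseless measurements was proved for polar constructions in [6], [7]. These results do not say how a deterministic set of Hadamard rows performs at a given noise level.

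For random matrices this question has a precise conjectured answer. The replica method gives the mutual information and the minimum mean square error (MMSE) of rotationally invariant ensembles [8], [9]. The prediction was proved for Gaussian matrices [10], [11], for products with a Gaussian factor [12], and for rotationally invariant matrices under a high-temperature condition [13]. Experiments suggest that structured matrices behave like random ones [9], [14], [15], and Li, Fan, Sen and Wu [13] ask whether the mutual information and the MMSE are universal. Universality has been proved for convex estimators with randomly signed matrices [16] and for first-order algorithms on certain deterministic matrices [17]. Such results do not determine the optimal error when the replica equations have several solutions, which is the usual situation at rates just above the RID.

This paper determines both quantities for one natural deterministic matrix, at all rates and noise levels, apart from the error at the phase transitions themselves. The rows of the Hadamard matrix are the monomials on the cube $\{\pm1\}^n$, and we keep those of lowest degree. This is the rule that defines Reed–Muller codes, which are known to polarize [18] and to achieve capacity [19], [20]. The resulting matrices are nested in $\rho$ and can be applied in $O(N\log N)$ operations. We show that they satisfy the replica formula of a random projection, with no restriction on the number of its critical points.

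The matrix has no randomness to average over, so the proof uses the butterfly structure of the transform. One butterfly joins two independent halves of the signal. If the two rows in each pair are observed at nearly equal signal-to-noise ratios (SNRs), the halves interact only through weakly correlated noise. A Hermite expansion then shows that the two rows have nearly the same *extrinsic variance*. Permutation symmetry extends this equality to almost all rows. The equality is the relation postulated in expectation consistent inference [21], and it yields a first-order differential equation for the mutual information.

The use of nesting and of averaging over a channel parameter is inspired by [20]. The treatment of the differential equation follows ideas of adaptive interpolation [22] and of the Hamilton–Jacobi approach [23]. To our knowledge the butterfly estimates, Lemmas 2 and 3, are new.

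The same proof covers several correlated terminals, provided that all but one of them flip the signs of their samples at random. For linearly correlated mixtures with finite entropies and a moment above two, this gives bounded noise sensitivity throughout the interior of the Slepian–Wolf type region of [1]. Spatially coupled random matrices were studied for such sources in [24].

### B. Notations and preliminaries

Logarithms are natural, $[t]=\{1,\dots,t\}$, and
$$D(\rho\|\theta)=\rho\log\frac\rho\theta+(1-\rho)\log\frac{1-\rho}{1-\theta}.$$
We take $N=2^n$ and write $|\xi|$ for the Hamming weight of $\xi\in\mathbb F_2^n$. The Hadamard matrix is the orthogonal matrix $H_N(\xi,x)=N^{-1/2}(-1)^{\xi\cdot x}$. The Euclidean norm is $\|\cdot\|_2$, while $\|f\|=N^{-1}\sum|f|$ for a function $f$ on a finite set. The letter $W$ always denotes standard Gaussian noise independent of the source.

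All sources have finite variance, and we center them without loss of generality. For a real random variable $X$, let $i(\gamma)=I(X;\sqrt\gamma X+W)$ and let $\mathrm{mmse}(\gamma)=2i'(\gamma)$ be the MMSE in this channel [25]. The lower RID satisfies [3, Eq. (11)]
$$\underline d(X):=\liminf_{k\to\infty}\frac{H(\lfloor kX\rfloor)}{\log k}=\liminf_{\gamma\to\infty}\frac{2i(\gamma)}{\log\gamma}.\tag{1}$$
The same holds for upper limits, and we write $d(X)$ when the limit exists.

A *mixture* is a law with an absolutely continuous part of mass $d$ and a discrete part of mass $1-d$. For a mixture, [3, Theorems 1 and 2] give
$$d(X)=d,\qquad \lim_{\gamma\to\infty}\gamma\,\mathrm{mmse}(\gamma)=d.\tag{2}$$

## II. Hadamard measurements

**Definition 1.** For $\rho\in(0,1)$, let $R(\rho)\subset\mathbb F_2^n$ consist of the $\lfloor\rho N\rfloor$ indices of smallest weight, with ties broken arbitrarily. The *low-degree Hadamard matrix* $\Phi_N(\rho)$ consists of the rows of $H_N$ indexed by $R(\rho)$.

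We set up the model for $t$ terminals at once. For $t=1$ there are no random signs, and the index $j$ can be ignored.

Let $\mathbf X$ consist of $N$ independent copies of $X=(X^1,\dots,X^t)$, indexed by $\mathbb F_2^n$. Terminal $j$ holds $\mathbf X^j\in\mathbb R^N$ and has rate $\rho_j\in(0,1)$. Let $S^1$ be the identity, and let $S^2,\dots,S^t$ be diagonal matrices of independent uniform signs. For a *row* $\omega=(\xi,j)$ put
$$Z_\omega=(H_NS^j\mathbf X^j)(\xi).$$
Let $\kappa=\max_j\operatorname{Var}X^j$.

**Definition 2.** A *profile* is a function $\lambda:\mathbb F_2^n\times[t]\to[0,\infty)$. Its observation $Y$ consists of the signs and of the variables $\sqrt{\lambda(\omega)}Z_\omega+W_\omega$, with independent noises. We write
$$I(\lambda)=N^{-1}I(\mathbf X;Y),\qquad m_\lambda(\omega)=\mathbb E\big(Z_\omega-\mathbb E[Z_\omega|Y]\big)^2 .$$

**Lemma 1.** *The following hold for all profiles $\lambda,\lambda'$.*

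1) *$m_\lambda$ is continuous and nonincreasing in $\lambda$, and $m_\lambda\le\kappa/(1+\kappa\lambda)$.*
2) *$|I(\lambda)-I(\lambda')|\le\frac\kappa2\|\lambda-\lambda'\|$, and*
$$2I(\lambda')\le2I(\lambda)+\frac1N\sum_\omega m_\lambda(\omega)\big(\lambda'(\omega)-\lambda(\omega)\big).\tag{3}$$
3) *The errors $Z_\omega-\mathbb E[Z_\omega|Y]$ of distinct rows are uncorrelated.*

*Proof:* Monotonicity follows by adding noise, and the upper bound follows from linear estimation. The function $I$ is concave, with continuous gradient $m_\lambda/(2N)$ [25], [26]. Indeed, its Hessian is $-1/(2N)$ times the expected entrywise square of the posterior covariance. This gives parts 1 and 2.

Translating the index of the samples and signs by $u\in\mathbb F_2^n$ multiplies $Z_{(\xi,j)}$ by $(-1)^{\xi\cdot u}$. Replacing $S^j$ by $-S^j$, for $j\ge2$, negates the rows of terminal $j$. If the noises receive the same sign changes, these maps preserve the joint law and act bijectively on $Y$. The law of the error vector is therefore invariant under these sign changes. Any two distinct rows receive opposite signs under one of them. ∎

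**Definition 3.** The *extrinsic variance* $v_\lambda(\omega)\in[0,\kappa]$ is defined by
$$m_\lambda(\omega)=\frac{v_\lambda(\omega)}{1+\lambda(\omega)v_\lambda(\omega)}.$$

*Remark 1.* If $Z$ were Gaussian, $v_\lambda(\omega)$ would be the variance of $Z_\omega$ given the observations of all other rows. No Gaussian approximation is assumed below.

## III. Main results

Subsection III-A states the structural property of the Hadamard transform on which the paper rests. Subsections III-B and III-C give its consequences for one terminal and for several.

### A. Equalization of the extrinsic variance

For $T,b\in[0,\infty)^t$, let
$$\lambda_{T,b}(\xi,j)=b_j+T_j\mathbf 1\{\xi\in R(\rho_j)\}.$$
The compression problem corresponds to $b=0$. The parameter $b$ is auxiliary.

**Theorem 1** (Equalization). *Fix $T\in[0,\infty)^t$. Assume either that $b\in(0,\infty)^t$, or that $b=0$ and $X$ has a finite moment of some order $p>2$. Then there are profiles $\lambda_N^-\le\lambda_{T,b}\le\lambda_N^+$ with $\|\lambda_N^+-\lambda_N^-\|\to0$, and numbers $v^\pm_{N,j}\in[0,\kappa]$, such that for each $j$ and each choice of sign,*
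$$\frac1N\sum_\xi\big|v_{\lambda_N^\pm}(\xi,j)-v_{N,j}^\pm\big|\to0 .$$

Thus, after a negligible change of the profile, the measured and the unmeasured rows of a terminal share one extrinsic variance.

### B. Single terminal A2A compression

Let $t=1$ and $Y=\sqrt s\,\Phi_N(\rho)\mathbf X+W$. Define
$$I_N=\frac1NI(\mathbf X;Y),\qquad M_N=\frac1N\mathbb E\|\mathbf X-\mathbb E[\mathbf X|Y]\|_2^2 .$$

**Theorem 2** (Exact limits). *For every source of finite variance, every $\rho\in(0,1)$ and every $s>0$,*
$$\lim_{N\to\infty}I_N=\min_{0<\theta<1}\Big\{i(\theta s)+\tfrac12D(\rho\|\theta)\Big\}.\tag{4}$$
*If $\mathbb E|X|^p<\infty$ for some $p>2$, every limit point of $M_N$ lies between the smallest and the largest value of $\mathrm{mmse}(\theta s)$ over the minimizers in (4). For all but countably many $s$ the minimizer is unique, and then $M_N\to\mathrm{mmse}(\theta s)$ under the same moment condition.*

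*Remark 2.* The critical points in (4) solve
$$s\,\mathrm{mmse}(\theta s)=\frac{\rho-\theta}{\theta(1-\theta)}.$$
This is the real-valued form of the replica equation for rows of a Haar matrix [9, Eqs. (17), (36)]. Taking the global minimum is the selection rule conjectured there.

We now let the noise vanish. The next result bounds the noise sensitivity of every matrix with orthonormal rows.

**Theorem 3** (Converse result). *Let $X$ be a mixture of RID $d$, with $0<d<\rho<1$, whose continuous part has finite Fisher information. Let $M^*(s)$ be the infimum of the MMSE per sample given $\sqrt sA\mathbf X+W$, over all lengths $N$ and all matrices $A$ with at most $\rho N$ rows and operator norm at most one. Then*
$$\liminf_{s\to\infty}sM^*(s)\ge\frac{d(1-d)}{\rho-d}.$$

Write $\overline M(s)$ and $\underline M(s)$ for the upper and lower limits of $M_N$ as $N\to\infty$.

**Theorem 4** (Achievability result). *Assume $\mathbb E|X|^p<\infty$ for some $p>2$, and let $s\to\infty$.*

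1) *If $\rho>\underline d(X)$, then $\overline M(s)\to0$. If $\rho<\underline d(X)$, then $\underline M(s)$ stays bounded away from zero.*
2) *If $d(X)$ exists, then $\lim_NI_N=\big(\min\{\rho,d(X)\}+o(1)\big)\frac12\log s$.*
3) *If $X$ is a mixture of RID $d<\rho$, then $s\overline M(s)$ and $s\underline M(s)$ both tend to $d(1-d)/(\rho-d)$.*

*Remark 3.* Parts 1 and 2 include singular sources, such as the Cantor distribution. Part 2 is an averaged form of polarization: in the order of degree, the first $d(X)N$ rows carry full dimension and the remaining rows add none. The order of the limits differs from that of [1], where the resolution tends to infinity first.

### C. Multi terminal A2A compression

Terminal $j$ now sends $\sqrt{s_j}\,\Phi_N(\rho_j)S^j\mathbf X^j+W^j$, and the decoder knows the signs. Let $I_N$ be the total mutual information divided by $N$, and let $M_{N,j}$ be the MMSE per sample of $\mathbf X^j$. Both are averaged over the signs.

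For $\gamma\in[0,\infty)^t$, let $i(\gamma)$ and $\mathrm{mmse}_j(\gamma)$ refer to the single-letter observation $(\sqrt{\gamma_j}X^j+W^j)_{j\in[t]}$. We write $\theta s=(\theta_js_j)_{j\in[t]}$.

**Theorem 5** (Exact limits). *For every source in $\mathbb R^t$ of finite variance and every $s\in(0,\infty)^t$,*
$$\lim_{N\to\infty}I_N=\min_{\theta\in(0,1)^t}P(\theta),\qquad P(\theta)=i(\theta s)+\frac12\sum_jD(\rho_j\|\theta_j).$$
*If $X$ has a finite moment of some order $p>2$, every limit point of $M_{N,j}$ lies between the smallest and the largest value of $\mathrm{mmse}_j(\theta s)$ over the minimizers. The minimizer is unique for almost every $s$.*

*Remark 4.* The signs are needed only in part 3 of Lemma 1. They can be omitted if the law of $X$ is invariant under negating each single coordinate $X^j$, $j\ge2$.

Following [1], call $X$ *linearly correlated* if $X=LE$ for a fixed matrix $L$ and a vector $E$ of independent mixtures. For $A\subset[t]$, write $X^A=(X^j)_{j\in A}$ and $\rho(A)=\sum_{j\in A}\rho_j$. By [1, Theorems 1 and 2],
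$$d(X^A)=\mathbb E\operatorname{rank}L_{A,\mathcal C},\qquad d(X^A|X^{A^c})=d(X)-d(X^{A^c}),\tag{5}$$
where $\mathcal C$ is the random set of entries of $E$ drawn from their continuous parts.

**Theorem 6** (Rate region). *Let $X=LE$ be linearly correlated. Assume that each entry of $E$ has a finite moment of some order $p>2$, a discrete part of finite entropy, and a continuous part of finite differential entropy. Let all terminals have SNR $s$.*

1) *If $\rho(A)<d(X^A|X^{A^c})$ for some $A$, then $s\liminf_N\sum_jM_{N,j}\to\infty$ as $s\to\infty$.*
2) *If $\rho(A)>d(X^A|X^{A^c})$ for every nonempty $A$, then $\sup_{s>0}s\limsup_N\sum_jM_{N,j}<\infty$.*

*Remark 5.* The encoders depend only on the rates. The same encoders therefore serve every such source whose region contains the rate vector in its interior, without time sharing.

## IV. Proof techniques

Subsection IV-A proves Theorem 1, and Subsection IV-B derives Theorems 2 and 5. Subsections IV-C and IV-D treat high SNR. Lemma 3 and Theorem 3 are proved in the appendices.

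### A. Equalization of the extrinsic variance

In this subsection, constants depend only on the source, on $p$, and on an upper bound for the profiles.

Split the samples according to the last coordinate of their index. Let $Z'$ and $Z''$ be the transforms of the two signed halves by $H_{N/2}$. They are independent and identically distributed. For $\alpha=(\eta,j)$ with $\eta\in\mathbb F_2^{n-1}$, let $\alpha0$ and $\alpha1$ denote the rows $((\eta,0),j)$ and $((\eta,1),j)$. Then
$$Z_{\alpha0}=\frac{Z'_\alpha+Z''_\alpha}{\sqrt2},\qquad Z_{\alpha1}=\frac{Z'_\alpha-Z''_\alpha}{\sqrt2}.$$
Abbreviate $\lambda_k=\lambda(\alpha k)$, $m_k=m_\lambda(\alpha k)$ and $v_k=v_\lambda(\alpha k)$. The *defect* of the pair is
$$\mathcal E_\lambda(\alpha):=m_0-m_1+(\lambda_0-\lambda_1)m_0m_1=\frac{v_0-v_1}{(1+\lambda_0v_0)(1+\lambda_1v_1)}.\tag{6}$$
Most rows lie in a range of $O(\sqrt n)$ weights, so we need an average defect of $o(n^{-1/2})$.

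Let $0<\varepsilon\le\frac12$ and $q=1/(1-\varepsilon^2)$. Call $\lambda$ *$\varepsilon$-smooth* if $|\lambda_0-\lambda_1|\le\varepsilon(\lambda_0+\lambda_1)$ for every $\alpha$. For such a profile put
$$\bar\lambda(\alpha)=\frac{2\lambda_0\lambda_1}{\lambda_0+\lambda_1},\qquad r(\alpha)=\frac{\lambda_1-\lambda_0}{\lambda_0+\lambda_1},$$
with both equal to zero if $\lambda_0=\lambda_1=0$. Then $\bar\lambda$ is a profile for length $N/2$, and
$$|r|\le\varepsilon,\qquad\lambda_0=\frac{\bar\lambda}{1+r},\qquad\lambda_1=\frac{\bar\lambda}{1-r}.$$

**Lemma 2.** *If $\lambda$ is $\varepsilon$-smooth, then $\|\mathcal E_\lambda\|\le C(\varepsilon^2+\Delta_1)$, where $\Delta_1=\|m_{\bar\lambda}-m_{q\bar\lambda}\|$.*

*Proof:* Multiply the observations of $\alpha0$ and $\alpha1$ by $\sqrt{1+r}$ and $\sqrt{1-r}$, and undo the butterfly. The observation becomes
$$Y'_\alpha=\sqrt{\bar\lambda(\alpha)}\,Z'_\alpha+W'_\alpha,\qquad Y''_\alpha=\sqrt{\bar\lambda(\alpha)}\,Z''_\alpha+W''_\alpha .\tag{7}$$
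The Gaussian pairs $(W'_\alpha,W''_\alpha)$ are independent, with unit variances and correlation $r(\alpha)$. We include the signs of the first half in $Y'$ and those of the second half in $Y''$.

Let $e'=Z'-\mathbb E[Z'|Y']$ and $e''=Z''-\mathbb E[Z''|Y'']$, and write $\bar m=m_{\bar\lambda}$. Given the noises, $e'$ and $e''$ are independent. Hence
$$\mathbb E\,e'_\alpha e''_\alpha=\mathbb E\,f(W')f(W''),\qquad f(w)=\mathbb E[e'_\alpha|W'=w].$$
Expand $f$ in orthonormal Hermite polynomials, with coefficients $\hat f(\nu)$ indexed by multi-indices. The right side equals $\sum_\nu\hat f(\nu)^2\prod_\beta r(\beta)^{\nu_\beta}$.

The constant coefficient is zero. Since $e'_\alpha$ is orthogonal to all functions of $Y'$, the coefficient of $w_\beta$ is
$$\mathbb E\,e'_\alpha W'_\beta=-\sqrt{\bar\lambda(\beta)}\;\mathbb E\,e'_\alpha e'_\beta .$$
By part 3 of Lemma 1, this vanishes unless $\beta=\alpha$. Terms of degree at least two contribute at most $\varepsilon^2\mathbb Ef^2\le\varepsilon^2\kappa$ in absolute value. Therefore
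$$\mathbb E\,e'_\alpha e''_\alpha=r\bar\lambda\bar m^2+O(\varepsilon^2),\tag{8}$$
where the functions on the right are evaluated at $\alpha$.

We next bound the gain from decoding the halves jointly. Given $W''$, the observation $Y''$ is independent of $(Z',Y')$. The pair $(Y',W'')$ amounts to observing $Z'$ with profile $\bar\lambda/(1-r^2)\le q\bar\lambda$. Thus
$$\mathbb E\big(\mathbb E[e'_\alpha|Y',Y'']\big)^2\le g(\alpha):=m_{\bar\lambda}(\alpha)-m_{q\bar\lambda}(\alpha),$$
and the same holds for $e''_\alpha$. Now
$$m_0=\tfrac12\mathbb E(e'_\alpha+e''_\alpha)^2-\tfrac12\mathbb E\big(\mathbb E[e'_\alpha+e''_\alpha|Y',Y'']\big)^2,$$
and $m_1$ is given by the same formula with $e'_\alpha-e''_\alpha$. With (8) this gives
$$m_0=\bar m+r\bar\lambda\bar m^2+O(\varepsilon^2+g),\qquad m_1=\bar m-r\bar\lambda\bar m^2+O(\varepsilon^2+g).$$
Also $\lambda_0-\lambda_1=-2r\bar\lambda+O(\varepsilon^3)$. The first-order terms in (6) cancel, so $|\mathcal E_\lambda(\alpha)|\le C(\varepsilon^2+g(\alpha))$. Summing over $\alpha$ completes the proof. ∎

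A smooth profile cannot pass from a positive value to zero within a pair. When $b=0$ we therefore let the profile decay until it is extremely small, and then cut it off. The next lemma, proved in Appendix A, controls the cut.

**Lemma 3.** *Assume that $X$ has a finite moment of order $p>2$. Let $\lambda^\circ$ be $\varepsilon$-smooth, with half-length profile $\bar\lambda$, and let $\lambda^\circ\le\lambda\le\lambda^\circ+\delta$ for a constant $\delta\in(0,1]$. Put*
$$\Delta_2=\|m_{\bar\lambda+\delta}-m_{q\bar\lambda+\delta}\|,\qquad\Delta_3=\|m_{\lambda^\circ}-m_\lambda\|.$$
*Then*
$$\|\mathcal E_\lambda\|\le\|\mathcal E_{\lambda^\circ}\|+C\big(\varepsilon\Delta_3+\sqrt{\Delta_2\Delta_3}+\delta^{1/2-1/p}\big).$$

**Proof of Theorem 1:** Take
$$\varepsilon=n^{-2/5},\qquad\ell=\lceil n^{9/20}\rceil,\qquad K=\lceil n^{7/10}\rceil,$$
so that $q^K\to1$. For $0\le k<K$ and $\ell<l\le2\ell$, consider the profiles
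$$\lambda^{k,l}(\xi,j)=c\,q^k\Big(b_j+T_j\min\{1,e^{-\varepsilon(|\xi|-a_j)}\}\,\mathbf 1\{|\xi|\le a_j+l\}\Big).$$
Let $w_j$ be the largest weight in $R(\rho_j)$. The choice $c=1$, $a_j=w_j$ puts all these profiles above $\lambda_{T,b}$. The choice $c=q^{-K}$, $a_j=w_j-2\ell-1$ puts them below it. Each weight class has at most $N/\sqrt n$ elements, so in both cases $\|\lambda^{k,l}-\lambda_{T,b}\|\to0$ uniformly in $k,l$. We find a suitable pair $(k,l)$ in either family.

Let $\lambda^\circ$ be obtained from $\lambda^{k,l}$ by removing the $T_j$ term at the rows $((\eta,0),j)$ with $|\eta|=a_j+l$. Then $\lambda^\circ$ is $\varepsilon$-smooth, and for large $n$,
$$\lambda^{k,l-1}\le\lambda^\circ\le\lambda^{k,l}\le\lambda^\circ+\delta,\qquad\delta:=2(1+\max_jT_j)\,e^{-n^{1/20}}.$$

Suppose $b=0$, and apply Lemmas 2 and 3 to $\lambda^\circ$ and $\lambda^{k,l}$. Increasing $k$ by one multiplies $\bar\lambda$ by $q$. By monotonicity, the sums of $\Delta_1$ and of $\Delta_2$ over $k$ telescope, and each is at most $t\kappa$. The last display shows in the same way that the sum of $\Delta_3$ over $l$ is at most $t\kappa$. Hence some pair $(k,l)$ satisfies
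$$K(\Delta_1+\Delta_2)+\ell\Delta_3\le3t\kappa .$$
For this pair, $\lambda=\lambda^{k,l}$ obeys
$$\|\mathcal E_\lambda\|\le C\big(\varepsilon^2+K^{-1}+\varepsilon\ell^{-1}+(K\ell)^{-1/2}+\delta^{1/2-1/p}\big)=o(n^{-1/2}).\tag{9}$$

If all $b_j>0$, then $\lambda^{k,l}$ is itself $\varepsilon$-smooth for large $n$. Lemma 2 and the telescoping in $k$ then give $\|\mathcal E_\lambda\|=o(n^{-1/2})$ without the moment assumption.

The profile and the source are invariant under permutations of the $n$ coordinates. Hence $v_\lambda(\xi,j)=V_j(|\xi|)$ for a function $V_j$ with values in $[0,\kappa]$. By (6) and (9),
$$\sum_w2^{-n}\binom{n-1}{w}\big|V_j(w)-V_j(w+1)\big|=o(n^{-1/2}).$$
Fix $B>0$. On the window $|w-n/2|\le B\sqrt n$, the coefficients in this sum are at least $c_Bn^{-1/2}$ for some $c_B>0$. So the total variation of $V_j$ on the window tends to zero. By Chebyshev's inequality, at most a fraction $1/(4B^2)$ of the indices $\xi$ have weight outside the window. Since $B$ is arbitrary, the theorem follows with $v_{N,j}=V_j(\lfloor n/2\rfloor)$. ∎

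### B. Exact limits

Fix $\rho\in(0,1)$. Let $\vartheta:[0,\infty)\to(0,\rho]$ be the inverse of the decreasing function
$$\theta\mapsto\frac{\rho-\theta}{\theta(1-\theta)}=-\partial_\theta D(\rho\|\theta),$$
and put $\psi(x)=x\vartheta(x)$. The inverse of $\psi$ is $y\mapsto y+(1-\rho)y/(\rho-y)$ on $[0,\rho)$, which is increasing and convex. So $\psi$ is smooth and concave, and $0<\psi'\le\psi'(0)=\rho$.

The function $G(x)=\min_\theta\{\theta x+D(\rho\|\theta)\}$ has minimizer $\vartheta(x)$. It follows that
$$G(x)=\int_0^x\vartheta,\qquad D(\rho\|\theta)=\sup_{x\ge0}\{G(x)-\theta x\}\quad(0\le\theta\le\rho).\tag{10}$$
At $\theta=0$ both sides of the second identity are infinite.

**Lemma 4.** *Let $F$ be Lipschitz on $[0,\infty)\times(0,\infty)$. Suppose that for every $T,b>0$ there is $\mu\ge0$ such that*
$$F(T',b')\le F(T,b)+(T'-T)\frac{\psi(T\mu)}T+(b'-b)\mu\quad\text{for all }T',b'.\tag{11}$$
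*Then $F(T,b)=\min_{0<\theta\le\rho}\{F(0,b+\theta T)+D(\rho\|\theta)\}$.*

*Proof:* Assume $T>0$. For the upper bound, fix $\theta$ and choose $\nu\ge0$ with $\vartheta(T\nu)=\theta$. Let
$$\beta(\tau)=b+\int_\tau^T\psi'(u\nu)\,du,$$
so that $\beta(T)=b$ and $\beta(0)=b+\theta T$. Apply (11) at $(\tau,\beta(\tau))$ and use the concavity of $\psi$. For almost every $\tau$,
$$\frac d{d\tau}F(\tau,\beta(\tau))\le\frac{\psi(\tau\mu)}\tau-\mu\psi'(\tau\nu)\le\frac{\psi(\tau\nu)}\tau-\nu\psi'(\tau\nu).$$
Integrating gives $F(T,b)-F(0,b+\theta T)\le G(T\nu)-\theta T\nu=D(\rho\|\theta)$.

For the lower bound, let $\tau_k=kT/J$ for $0\le k\le J$, and start from $\beta_J=b$. Given $\beta_k$, let $\mu_k$ be the number provided by (11) at $(\tau_k,\beta_k)$, and set
$$\beta_{k-1}=\beta_k+\frac TJ\psi'(\tau_k\mu_k).$$
By (11) and the concavity of $\psi$, for every $\nu\ge0$,
$$\begin{aligned}F(\tau_k,\beta_k)-F(\tau_{k-1},\beta_{k-1})&\ge\frac TJ\Big(\frac{\psi(\tau_k\mu_k)}{\tau_k}-\mu_k\psi'(\tau_k\mu_k)\Big)\\&\ge\frac TJ\big(\nu\vartheta(\tau_k\nu)-\nu\psi'(\tau_k\mu_k)\big).\end{aligned}$$
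Write $\beta_0=b+\theta_JT$, where $\theta_J\in[0,\rho]$ does not depend on $\nu$. Sum over $k$, and let $J\to\infty$ along a subsequence on which $\theta_J\to\theta$. We obtain
$$F(T,b)\ge F(0,b+\theta T)+G(T\nu)-\theta T\nu .$$
Taking the supremum over $\nu$ and using (10) shows that $\theta>0$ and gives the lower bound. ∎

**Proof of Theorems 2 and 5:** Theorem 2 is the case $t=1$. The functions $F_N(T,b)=2I(\lambda_{T,b})$ are uniformly Lipschitz. By orthogonality, $F_N(0,b)=2i(b)$. Every subsequence thus has a further subsequence converging locally uniformly to some $F$.

Fix $(T,b)$ as in Theorem 1, and let $\lambda_N$ be either of the sequences $\lambda_N^\pm$. Define
$$\pi_{N,j}=\frac1N\sum_{\xi\in R(\rho_j)}m_{\lambda_N}(\xi,j),\qquad\mu_{N,j}=\frac1N\sum_\xi m_{\lambda_N}(\xi,j).$$
Take any further subsequence on which $v_{N,j}\to v_j$ for all $j$. By Theorem 1, these quantities converge to
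$$\pi_j=\frac{\rho_jv_j}{1+(b_j+T_j)v_j},\qquad\mu_j=\pi_j+\frac{(1-\rho_j)v_j}{1+b_jv_j}.$$
Eliminating $v_j$ gives $\rho_j\mu_j-\pi_j=T_j\pi_j(\mu_j-\pi_j)$. Equivalently,
$$T_j\pi_j=\psi_j(T_j\mu_j),\tag{12}$$
where $\psi_j$ is the function $\psi$ for the rate $\rho_j$. Passing to the limit in (3), with $\lambda=\lambda_N$ and $\lambda'=\lambda_{T',b'}$, gives
$$F(T',b')\le F(T,b)+\sum_j\big((T_j'-T_j)\pi_j+(b'_j-b_j)\mu_j\big).\tag{13}$$

For $b\in(0,\infty)^t$, (12) and (13) show that Lemma 4 applies to each pair $(T_j,b_j)$, with the other variables fixed. Applying it for $j=1,\dots,t$ in turn yields
$$F(T,b)=\min_{0<\theta_j\le\rho_j}\Big\{2i(b+\theta T)+\sum_jD(\rho_j\|\theta_j)\Big\}.\tag{14}$$
This extends to $b=0$ by continuity. The limit does not depend on the subsequence, so the whole sequence converges. Values $\theta_j>\rho_j$ only increase the expression in braces. Taking $T=s$ and $b=0$ proves the formula for the mutual information.

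Every minimizer $\theta$ of $P$ satisfies
$$s_j\,\mathrm{mmse}_j(\theta s)=\frac{\rho_j-\theta_j}{\theta_j(1-\theta_j)}.$$
At such a point,
$$2s_j\frac{\partial P}{\partial s_j}=\theta_js_j\,\mathrm{mmse}_j(\theta s)=\psi_j\big(s_j\,\mathrm{mmse}_j(\theta s)\big)=\frac{\rho_j-\theta_j}{1-\theta_j}.\tag{15}$$
The minimizers stay in a compact set as $s$ varies locally. By the envelope theorem, the two one-sided derivatives of $F(s,0)$ in $s_j$ are the smallest and the largest value of $2\partial P/\partial s_j$ over the minimizers. The last expression in (15) is strictly monotone in $\theta_j$. So the minimizer is unique wherever the concave function $F(\cdot,0)$ is differentiable. This holds almost everywhere, and outside a countable set when $t=1$.

Now assume the moment condition, and use (12) and (13) at $(T,b)=(s,0)$. By (13), $\pi_j$ lies between the two one-sided derivatives. Since $\psi_j$ is strictly increasing, (12) and (15) place $\mu_j$ between the extreme values of $\mathrm{mmse}_j(\theta s)$ over the minimizers. This applies to every limit point of $\mu_{N,j}$, for both $\lambda_N^+$ and $\lambda_N^-$. Finally, orthogonality gives
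$$M_{N,j}=\frac1N\sum_\xi m_{\lambda_{s,0}}(\xi,j),$$
which by monotonicity lies between the two values of $\mu_{N,j}$. ∎

### C. Single terminal A2A compression

**Proof of Theorem 4:** Put $\gamma=\theta s$ and $f(\gamma)=2i(\gamma)-\rho\log\gamma$. Uniformly for $0<\theta\le\rho$,
$$2P(\theta)=\rho\log s+f(\gamma)+O(1).$$
So any minimizer $\theta_s$ gives a point $\gamma_s=\theta_ss$ that minimizes $f$ over $(0,\rho s]$ up to an additive constant. The function $f$ is bounded below on bounded intervals.

If $\rho>\underline d(X)$, then $\inf f=-\infty$ by (1). Hence $\gamma_s\to\infty$ and $\mathrm{mmse}(\gamma_s)\le1/\gamma_s\to0$. If $\rho<\underline d(X)$, then $f(\gamma)\to\infty$ as $\gamma\to\infty$. Hence $\gamma_s$ is bounded and $\mathrm{mmse}(\gamma_s)$ is bounded away from zero. Theorem 2 now gives part 1.

If $d(X)$ exists, then $f(\gamma)=(d(X)-\rho+o(1))\log\gamma$, which gives part 2.

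In part 3 we again have $\gamma_s\to\infty$. By (2) and (15), $(\rho-\theta_s)/(1-\theta_s)\to d$, so $\theta_s\to(\rho-d)/(1-d)$. Therefore, for any choice of minimizers,
$$s\,\mathrm{mmse}(\gamma_s)=\frac{\gamma_s\,\mathrm{mmse}(\gamma_s)}{\theta_s}\to\frac{d(1-d)}{\rho-d}.$$
The claim follows from Theorem 2. ∎

### D. Multi terminal A2A compression

**Proof of Theorem 6:** For $\gamma\in[0,\infty)^t$, put $u_j=\log(1+\gamma_j)$ and $B(u)=\{j:u_j>u\}$. We first show that, uniformly in $\gamma$,
$$2i(\gamma)=\int_0^\infty d(X^{B(u)})\,du+O(1).\tag{16}$$

Conditioning on $\mathcal C$ and on the discrete entries of $E$ changes the mutual information by at most their finite entropy. Replace the continuous entries by Gaussians with the same means and variances. This increases the mutual information by the divergence between the two output laws. That divergence is at most the one between the input laws, which is finite.

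The Gaussian mutual information is one half of a log-determinant. Expanding the determinant in principal minors gives $\sum_Ac_A\prod_{j\in A}\gamma_j$. Here $c_A>0$ if the rows of $L_{A,\mathcal C}$ are independent, and $c_A=0$ otherwise. Its logarithm is therefore $\max_A\sum_{j\in A}u_j+O(1)$, with the maximum over independent sets of rows. By the greedy algorithm, this maximum equals $\int_0^\infty\operatorname{rank}L_{B(u),\mathcal C}\,du$. Averaging over $\mathcal C$ and using (5) proves (16).

Let $U=\log(1+s)$. By (16), $2i(s,\dots,s)=d(X)U+O(1)$.

For part 1, take $\theta_j=1/s$ on the violating set $A$ and $\theta_j=\rho_j$ elsewhere. For large $s$ and some $c>0$,
$$2\min P\le\big(d(X^{A^c})+\rho(A)\big)U+O(1)\le(d(X)-c)U+O(1).$$
Adding the constant $s$ to the profile in (3) gives
$$2i(s,\dots,s)\le2I_N+s\sum_jM_{N,j}.$$
By Theorem 5, $s\liminf_N\sum_jM_{N,j}\ge cU-O(1)$.

For part 2, there is $c>0$ such that $d(X^B)+\rho(B^c)\ge d(X)+c$ for every $B\ne[t]$. With $\gamma=\theta s$ we have $D(\rho_j\|\theta_j)\ge\rho_j(U-u_j)-\log2$. So (16) gives
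$$\begin{aligned}2P(\theta)&\ge\int_0^U\big(d(X^{B(u)})+\rho(B(u)^c)\big)du-O(1)\\&\ge d(X)U+c\,(U-\min_ju_j)-O(1).\end{aligned}$$
On the other hand, $2P(\rho_1,\dots,\rho_t)\le d(X)U+O(1)$. Thus every minimizer has $1+\gamma_j\ge c'(1+s)$ for all $j$, with $c'>0$ independent of $s$. Since $\mathrm{mmse}_j(\gamma)\le\kappa/(1+\kappa\gamma_j)$, Theorem 5 completes the proof. ∎

## V. Discussion

The results describe the optimal decoder. They do not give an efficient algorithm at rates where the expression minimized in (4) has several local minima, and they give no rate of convergence in $N$. The proof uses the permutation symmetry of the low-degree rows, so it makes no statement about the erasure-pattern rows of [1]. For several terminals and sources without sign symmetry, we do not know whether one natural fixed sign pattern can replace the random signs.

## Appendix A
## Proof of the cutoff estimate

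A very weak observation can still reduce the error substantially, by resolving an ambiguity of small entropy. We show that the corrections it makes to the two halves are almost uncorrelated.

**Lemma 5.** *Let $\zeta_1,\dots,\zeta_k$ be i.i.d. and centered, with $\mathbb E|\zeta_1|^p<\infty$ for some $p>2$. If $I(\zeta_1,\dots,\zeta_k;V)\le\delta k$ with $\delta>0$, then*
$$\sum_a\mathbb E\big(\mathbb E[\zeta_a|V]\big)^2\le(4+2\mathbb E|\zeta_1|^p)\,\delta^{1-2/p}k .$$

*Proof:* Split $\zeta_a$ into its parts on $\{|\zeta_a|\le B\}$ and on $\{|\zeta_a|>B\}$. By Pinsker's inequality, the conditional mean of the first part has variance at most $2B^2I(\zeta_a;V)$. That of the second has variance at most $B^{2-p}\mathbb E|\zeta_1|^p$. Independence gives $\sum_aI(\zeta_a;V)\le\delta k$. Take $B=\delta^{-1/p}$. ∎

**Proof of Lemma 3:** Let $\mathcal G_0=(Y',Y'')$ be the observation (7) for $\lambda^\circ$. Let $O'$ and $O''$ be observations of $Z'$ and $Z''$ at constant SNR $\delta$, with fresh independent noises. Applying the butterflies to $(O',O'')$ and adding noise produces an observation $Y_+$ of $Z$ with SNRs $\lambda-\lambda^\circ$. The pair $\mathcal G=(\mathcal G_0,Y_+)$ has the same estimation errors as the profile $\lambda$.

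Let $U'=\mathbb E[Z'|\mathcal G]-\mathbb E[Z'|\mathcal G_0]$, and define $U''$ likewise. Passing from $\lambda^\circ$ to $\lambda$ lowers the errors of $\alpha0$ and $\alpha1$ by $\frac12\mathbb E(U'_\alpha+U''_\alpha)^2$ and $\frac12\mathbb E(U'_\alpha-U''_\alpha)^2$. Hence $\mathbb E\|U'\|_2^2+\mathbb E\|U''\|_2^2=N\Delta_3$, and (6) gives
$$\|\mathcal E_\lambda\|\le\|\mathcal E_{\lambda^\circ}\|+\frac{2Q}N+C(\delta+\varepsilon\Delta_3),\qquad Q=\sum_\alpha|\mathbb E\,U'_\alpha U''_\alpha| .\tag{17}$$

Choose a deterministic diagonal sign matrix $\Lambda$ with $Q=\mathbb E\langle U',\Lambda U''\rangle$. Let $\mathcal F=(\mathcal G_0,O',O'')$ and $\hat Z=\mathbb E[Z''|Y'',O'']$. The vector $U'$ is a function of $\mathcal G$ and is orthogonal to functions of $\mathcal G_0$. Also, $Y_+$ is independent of $Z$ given $\mathcal F$. Therefore
$$Q=\mathbb E\big\langle U',\Lambda\,\mathbb E[Z''|\mathcal F]\big\rangle .$$
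Given $W'$, the pair $(Y',O')$ is independent of $(Z'',Y'',O'')$. As in Lemma 2, revealing $W'$ raises the profile of $(Y'',O'')$ from $\bar\lambda+\delta$ to at most $q\bar\lambda+\delta$. So $\mathbb E\|\mathbb E[Z''|\mathcal F]-\hat Z\|_2^2\le N\Delta_2$, and
$$Q\le|\mathbb E\langle U',\Lambda\hat Z\rangle|+N\sqrt{\Delta_2\Delta_3}.\tag{18}$$

Let $\tilde Z$ be drawn from the posterior law of $Z'$ given $\mathcal G$, independently of everything else given $\mathcal G$. Then $(\tilde Z,\mathcal G)$ has the law of $(Z',\mathcal G)$. In particular, $\tilde Z$ is independent of $Y''$. The chain rule and data processing give
$$\begin{aligned}I(\tilde Z;Y'',O'')&\le I(Y';O''|Y'')+I(\tilde Z;O'',Y_+|\mathcal G_0)\\&=I(Y';O''|Y'')+I(Z';Y_+|\mathcal G_0)\\&\le I(Z'';O'')+I(Z;Y_+)\le t\kappa\delta N .\end{aligned}$$
For each terminal, the corresponding part of $\tilde Z$ is an orthogonal transform of i.i.d. centered entries with a finite $p$-th moment. Lemma 5 yields
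$$\mathbb E\big\|\mathbb E[\tilde Z|Y'',O'']\big\|_2^2\le C\delta^{1-2/p}N .$$
The vector $\hat Z$ is a function of $(Y'',O'')$, and $\mathbb E\|\hat Z\|_2^2\le t\kappa N$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E\langle\mathbb E[Z'|\mathcal G],\Lambda\hat Z\rangle\big|=\big|\mathbb E\langle\tilde Z,\Lambda\hat Z\rangle\big|\le C\delta^{1/2-1/p}N .$$
The same argument without $Y_+$ gives this bound with $\mathcal G_0$ in place of $\mathcal G$. Subtracting, we get $|\mathbb E\langle U',\Lambda\hat Z\rangle|\le C\delta^{1/2-1/p}N$. The lemma follows from (17) and (18). ∎

## Appendix B
## Proof of the single terminal converse

**Proof of Theorem 3:** Let $J$ be the Fisher information of the continuous part. Let $A$ have $k\le\rho N$ rows and columns $a_x$. Reveal to the decoder the set $\mathcal C$ of continuous samples and the values of all other samples. By the Bayesian Cramér–Rao inequality [27], the error covariance given $\mathcal C$ is at least
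$$\Gamma_{\mathcal C}=(J\,\mathrm{Id}+sA_{\mathcal C}^TA_{\mathcal C})^{-1}.$$
So the MMSE per sample is at least $\mu=N^{-1}\mathbb E\operatorname{tr}\Gamma_{\mathcal C}$.

Put $K_{\mathcal C}=\mathrm{Id}+(s/J)A_{\mathcal C}A_{\mathcal C}^T$ and $u_x=a_x^TK_{\mathcal C\setminus\{x\}}^{-1}a_x$. For $x\in\mathcal C$, the Schur complement formula gives $\Gamma_{\mathcal C}(x,x)=1/(J+su_x)$. The variable $u_x$ is independent of the event $\{x\in\mathcal C\}$, which has probability $d$. Since $AA^T\preceq\mathrm{Id}$,
$$(1-d)\sum_x\mathbb Eu_x=\mathbb E\sum_{x\notin\mathcal C}a_x^TK_{\mathcal C}^{-1}a_x\le\mathbb E\operatorname{tr}K_{\mathcal C}^{-1}=k-dN+JN\mu .$$
The last equality holds because $A_{\mathcal C}A_{\mathcal C}^T$ and $A_{\mathcal C}^TA_{\mathcal C}$ have the same nonzero eigenvalues. Jensen's inequality now gives
$$s\mu=\frac dN\sum_x\mathbb E\frac{s}{J+su_x}\ge\frac{d}{J/s+(\rho-d+J\mu)/(1-d)}.$$
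Take any sequence of lengths and matrices with $s\to\infty$ along which $s\mu$ stays bounded. Then $\mu\to0$, and the right side tends to $d(1-d)/(\rho-d)$. ∎
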